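# Residuals as backward errors for transfer operators of analytic expanding maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals are used to decide which computed eigenvalues of a Koopman or transfer operator to trust. A small residual makes $\lambda$ an eigenvalue of a nearby operator, but that operator need not come from a dynamical system. We show that it can be chosen to come from one when the system is a real-analytic expanding map of a torus and the residual is sufficiently small in a Hardy–Hilbert norm. On the circle, an approximate eigenpair of mean zero becomes exact for a nearby real-analytic expanding map, which can also be made to reproduce any $M$ given snapshots. The distance to this map is linear in the residual. The constant and the reciprocal of the smallness threshold grow at most exponentially in $M$ and polynomially in $1/|\lambda|$, or in $1/|\operatorname{Im}\lambda|$ for non-real $\lambda$. We deduce that Fourier EDMD is asymptotically optimal among deterministic snapshot algorithms at each such circle map, up to a constant factor in the number of snapshots and a logarithmic factor in the error. In any dimension we treat whole invariant subspaces, with larger constants and without reproducing the snapshots.

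## 1. Introduction

Let $S$ be a map of the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, observed through snapshots $(x_i,S(x_i))$, $i=1,\dots,M$. Its Koopman operator $\mathcal Kg=g\circ S$ and its transfer operator $\mathcal L=\mathcal L_S$ are related by
$$\int(\mathcal Kg)\,f\,dx=\int g\,(\mathcal Lf)\,dx .$$
When $S$ is real-analytic and expanding, $\mathcal L$ is compact on spaces of holomorphic functions. Its nonzero eigenvalues, the Ruelle *resonances*, are the decay rates of correlations [10, 2].

**Residuals.** Extended dynamic mode decomposition (EDMD) [15] replaces these operators by matrices built from snapshots. With a Fourier dictionary it converges to the resonances of analytic expanding circle maps [11, 16], but at finite size it can return spurious eigenvalues. Residual DMD [5] tests a candidate $\lambda$ by the smallest possible defect $\operatorname{res}(\lambda)$ in the eigenvalue equation. Herwig, Colbrook, Junge, Koltai and Slipantschuk [8] developed residual tests for transfer operators. They also showed numerically that residuals in a dual Hardy–Hilbert norm detect spurious eigenvalues of Blaschke products.

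A large residual rules $\lambda$ out. The meaning of a small one is less clear, because $\mathcal L$ is not normal. A small residual shows that $\lambda$ is an eigenvalue of some $\mathcal L+E$ with $E$ small [13], and such an operator is rarely a transfer operator. Two questions follow.

- Is a candidate that passes the test a resonance of a nearby *dynamical system*?
- Could a method that exploits the special form of $\mathcal L$ avoid much more pollution, using the same data?

**Contributions of this Paper.** First, we answer the first question affirmatively for every real-analytic expanding circle map, with the Hardy–Hilbert residual on functions of mean zero (Theorem 3.6). Put
$$\tau(\lambda)=|\lambda|\ \text{ for real }\lambda,\qquad \tau(\lambda)=|\operatorname{Im}\lambda|\ \text{ otherwise}.$$
Let $\beta(\lambda)$ be the Hardy–Hilbert distance from $S$ to the real-analytic expanding maps having $\lambda$ as a nontrivial resonance. If $0<|\lambda|\le1$ and $\operatorname{res}(\lambda)\le c\,\tau(\lambda)^C$, then
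$$c\operatorname{res}(\lambda)\le\beta(\lambda)\le C\,\tau(\lambda)^{-C}\operatorname{res}(\lambda).$$
The constants do not depend on $\lambda$, and $\lambda$ is not assumed to be close to a resonance of $S$. At the price of a factor $e^{CM}$ in the threshold and in the upper bound, the nearby map also reproduces any $M$ snapshots exactly.

Second, we answer the second question negatively for the same maps and large $M$. Pseudospectra at levels $e^{-CM}$ and $e^{-cM}$ bound from both sides the spectral ambiguity left by $M$ snapshots (Theorem 4.2). The pollution of EDMD with $O(M)$ equispaced snapshots is at most twice this ambiguity, even if the $M$ snapshots are placed optimally (Theorem 4.3).

Third, in any dimension, a sufficiently accurate approximate invariant subspace becomes exact for a single nearby real map (Theorem 3.7). The constants there are quasi-polynomial, and snapshots are not reproduced.

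The main tool is a division lemma with a cost exponential in the number of zeros of the divisor. A second argument uses periodic orbits to keep the perturbation real. We make no claim about the kernel residual of [8], which is a different quantity.

**Related Work.** Galatolo and Pollicott [7] prescribe the first-order change of the invariant density by perturbing the map. Varying an eigenfunction together with the operator is Uhlenbeck's transversality method [14], and Jézéquel [9] studies generic properties of resonant states of expanding maps. Solvability of our linearized equation at an exact eigenpair is a statement of this qualitative kind, and we do not claim it as new. Our contribution is the uniform estimate for approximate eigenpairs. Complex perturbations of expanding maps are used in [3]. For EDMD, Drmač [6] studies residual bounds and backward shadowing stability, and Wormell [17] introduces a pseudospectrum for sampling error. Systems that agree on the data underlie the $L^2$ impossibility results of [4], which concern classes of systems. Our lower bound holds at each individual map.

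**Function Spaces and Notation.** Throughout, $S$ is real-analytic and $\|dS(x)^{-1}\|<1$ on $\mathbb T^d$. Its lift to $\mathbb R^d$ has an inverse $\phi$. Choose $b_0\le1$ and $\kappa<1<\Gamma$ such that $S$ and $\phi$ extend holomorphically to $|\operatorname{Im}x|<b_0$, with $\|d\phi\|\le\kappa$ and $\|dS\|\le\Gamma$ there. Fix any $a\in(0,b_0)$, and then $b\in(a,b_0)$ with $\kappa b<a$. Positive constants $C,c$ depend only on these data and may change from line to line.

Let $A_r=\{x\in\mathbb C^d/2\pi\mathbb Z^d:|\operatorname{Im}x|<r\}$. For holomorphic $f$ put
$$|f|_r=\sup_{A_r}|f|,\qquad |f|_0=\max_{\mathbb T^d}|f|,\qquad \|f\|^2=\sum_{j\in\mathbb Z^d}|\hat f(j)|^2e^{2a|j|}.$$
We have $|\hat f(j)|\le e^{-r|j|}|f|_r$, and $|f|_r\le C_r\|f\|$ for $r<a$. For $d=1$, the dual of $\|\cdot\|$ is the norm used in [8] for the annulus of inner radius $e^{-a}$.

Let $H$ be the space of functions of mean zero with $\|f\|<\infty$. Restricting to $H$ removes the trivial resonance $1$. Values of vector and matrix functions are measured in the Frobenius norm; operators and constant matrices carry the operator norm. We write $f^*(x)=\overline{f(\bar x)}$ and call $f$ *real* if $f=f^*$.

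## 2. Transfer Operators and Their Data-driven Approximation

### 2.1. Perturbing the Map

The operator $\mathcal L$ is a finite sum of terms $\pm\det d\phi_j\cdot f\circ\phi_j$ over the inverse branches $\phi_j=\phi(\cdot+2\pi j)$. Hence
$$|\mathcal Lf|_r\le C|f|_{\kappa r},\qquad 0<r\le b.\tag{2.1}$$
By Hölder's inequality for the Fourier coefficients, there is $\theta\in(0,1)$ with
$$\|\mathcal Lf\|+\|\nabla\mathcal Lf\|\le C|f|_{\kappa b}\le C\|f\|_{L^2}^{\theta}\|f\|^{1-\theta}.\tag{2.2}$$

For a small real vector field $X$, testing against $e^{-ij\cdot x}$ gives
$$\widehat{\mathcal L_{S+X}f}(j)=\widehat{\mathcal L(e^{-ij\cdot X}f)}(j).$$
The right-hand side also makes sense for complex $X$. It is bounded by $Ce^{-|j|(b-|X|_{\kappa b})}|f|_{\kappa b}$. On the ball $|X|_{\kappa b}<(b-a)/2$, the formula therefore defines a bounded holomorphic family of compact operators on $H$. Its derivative at $X=0$ is $f\mapsto-\operatorname{div}\mathcal L(Xf)$, and
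$$\|\mathcal L_{S+X}-\mathcal L\|\le C|X|_{\kappa b}.\tag{2.3}$$

Fix $\delta_0\in(0,1)$ so small that every real $X$ with $\|X\|\le\delta_0$ lies in half of this ball and makes $S+X$ expanding. We call these maps *admissible*. The spectrum $\sigma(S+X)$ of $\mathcal L_{S+X}$ on $H$ consists of $0$ and the nontrivial resonances. It lies in the open unit disc, because expanding maps are mixing.

### 2.2. Residuals and Pseudospectra

Define
$$\operatorname{res}(z)=\inf_{u\in H,\ \|u\|=1}\|(\mathcal L-z)u\|,\qquad \sigma_\epsilon=\{z:\operatorname{res}(z)\le\epsilon\}.$$
The function $\operatorname{res}$ is $1$-Lipschitz. By compactness, it vanishes on $\sigma(S)$ and equals $\|(\mathcal L-z)^{-1}\|^{-1}$ elsewhere. It therefore coincides with the Koopman residual on the dual of $H$. For real $z$, the infimum may be taken over real $u$.

### 2.3. Extended Dynamic Mode Decomposition

Take the dictionary $e^{ij\cdot x}$, $|j|\le N$, and a uniform grid with $M'\ge(\Gamma+3)N$ nodes per coordinate. The Gram matrix is the identity. The EDMD matrix for $\mathcal L$ has as its $(j,k)$ entry the grid average of $e^{-ij\cdot S(x)+ik\cdot x}$. Deleting the row and column with index $0$ removes the eigenvalue $1$. We extend the remaining matrix by zero to an operator $L_N$ on $H$, which maps real functions to real functions.

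Each integrand is bounded by $e^{(\Gamma+1)aN}$ on $A_a$, so its quadrature error is at most $Ce^{(\Gamma+1)aN-aM'}\le Ce^{-2aN}$. Passing to the orthonormal Fourier basis of $H$ costs at most $e^{aN}$. In that basis, (2.1) bounds the entries of $\mathcal L$ by $Ce^{-c(|j|+|k|)}$. Thus, for large $N$,
$$\|L_N-\mathcal L\|\le e^{-cN}.\tag{2.4}$$
The $i$th singular value of $\mathcal L$ is at most $Ce^{-ci^{1/d}}$. The same holds for $L_N$, by (2.4) and $\operatorname{rank}L_N\le CN^d$. By Weyl's inequality, each operator has at most $Ct^d$ eigenvalues of modulus at least $e^{-t}$, for $t\ge1$.

## 3. From a Small Residual to a Nearby Map

### 3.1. A First Attempt and the Linearized Equation

Suppose that $d=1$ and $\mathcal Lu\approx\lambda u$. One might keep $u$ fixed and cancel the residual with the term $-(\mathcal L(Xu))'$. However, $\mathcal L(Xu)$ vanishes at $x$ for every $X$ if $u$ vanishes on $S^{-1}(x)$. For small $\lambda$, the function $u$ can have many zeros. We therefore let $u$ vary as well.

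For a row $U\in H^k$, an invertible $k\times k$ matrix $\Lambda$ and a scalar function $\omega$, consider
$$T(h,Z):=\mathcal Ah-\operatorname{div}\mathcal L(\omega ZU)=f,\qquad \mathcal Ah:=\mathcal Lh-h\Lambda.\tag{3.1}$$
The perturbation of the map will be $X=\omega Z$, so $\omega$ lets us prescribe zeros of $X$. We use the telescoping identity
$$\mathcal A\mathcal J_ng=\mathcal L^ng\,\Lambda^{-n}-g,\qquad \mathcal J_ng:=\sum_{i=0}^{n-1}\mathcal L^ig\,\Lambda^{-i-1}.\tag{3.2}$$
It is enough to solve (3.1) on a thin tube.

**Proposition 3.1.** *Let $\Delta\ge1$, $0<r\le a$ and $\|U\|,\|\Lambda^{-1}\|\le e^\Delta$. Let $\omega$ be a real trigonometric polynomial with $\|\omega g\|\le\|g\|$ for all $g$. Suppose that for each $f\in H^k$, equation (3.1) has a solution, $\mathbb R$-linear in $f$, with $h$ of mean zero, $Z$ real, and*
$$|h|_r+|Z|_r\le e^\Delta\|f\|.$$
*If $U$ and $\Lambda$ are real, real solutions for real $f$ suffice.*

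*Put $K=C\Delta/r^2$, with $C$ sufficiently large. If $\epsilon:=\|\mathcal LU-U\Lambda\|\le e^{-3K}$, there are $\tilde U\in H^k$ and a real trigonometric vector field $Z$ of degree at most $K$ such that $X=\omega Z$ satisfies*
$$\mathcal L_{S+X}\tilde U=\tilde U\Lambda,\qquad \|X\|+\|\tilde U-U\|\le e^K\epsilon\le\delta_0 .$$

*Proof.* In the real case we work with real functions throughout. Let $(h,Z)$ solve (3.1), and let $Z_D$ be the Fourier truncation of $Z$ to $|j|\le D$. Put
$$g=f+\operatorname{div}\mathcal L(\omega Z_DU),\qquad v=\operatorname{div}\mathcal L(\omega(Z_D-Z)U).$$
Then $\mathcal Ah=g-v$ and $g\in H^k$. The decay of $\hat Z$, (2.1) and Cauchy's estimate give
$$|v|_{r/4}\le Cr^{-d-1}e^{2\Delta-Dr/4}\|f\|.$$

Choose $n\le C/r$ with $\kappa^nb\le r/4$, so that $\|\mathcal L^n\cdot\|\le C^n|\cdot|_{r/4}$. Set $h_1=\mathcal L^nh\,\Lambda^{-n}-\mathcal J_ng\in H^k$. By (3.2),
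$$T(h_1,Z_D)=f-\mathcal L^nv\,\Lambda^{-n}.$$
For $D=C_1\Delta/r^2$ with $C_1$ large, the last term has norm at most $\|f\|/2$. Also $\|h_1\|+\|Z_D\|\le e^{CD}\|f\|$. A Neumann series now gives an $\mathbb R$-linear right inverse $T^+$ of $T$, of norm at most $B=e^{CD}$. Its second component is a real trigonometric vector field of degree at most $D$.

For $y=(h,Z)$ write
$$\mathcal L_{S+\omega Z}(U+h)-(U+h)\Lambda=\mathcal AU+Ty+\mathcal R(y).$$
By Section 2.1, $\mathcal R(0)=0$ and $\|d\mathcal R(y)\|\le Ce^\Delta\|y\|$ for $\|y\|\le c$. If $K$ is a large multiple of $D$, then $y\mapsto-T^+(\mathcal AU+\mathcal R(y))$ is a $\frac12$-contraction of the ball $\|y\|\le2B\epsilon$. Its fixed point gives $Z$ and $\tilde U=U+h$. ∎

### 3.2. Division on the Circle

In Sections 3.2–3.4, $d=1$. Let $q\ge2$ be the number of inverse branches, let $\varsigma$ be the sign of $S'$, and put
$$\mathcal MF=\mathcal L(S'F)=\varsigma\sum_{j=0}^{q-1}F\circ\phi_j .$$
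Then $(\mathcal MF)'=\mathcal L(F')$ and $\mathcal M((G\circ S)F)=G\,\mathcal MF$.

Let $r_0=a/(8\Gamma)$ and $r_1=r_0/\Gamma$, and let $r$ be either of them. For a finite multiset $E$, write
$$P_E(x)=\prod_{\zeta\in E}(e^{ix}-e^{i\zeta}).$$
For $x,\zeta\in A_{4r}$, the factor $|e^{ix}-e^{i\zeta}|$ is comparable to the distance between $x$ and $\zeta$ in the cylinder. We say that $w$ has *order $\Delta\ge1$ on $A_{4r}$* if $|w|_{4r}\le e^\Delta$ and $|w|_0\ge e^{-\Delta}$. The following factorization is standard.

**Lemma 3.2.** *Let $w$ have order $\Delta$ on $A_{4r}$, and let $E$ be the multiset of its zeros in $\overline{A_{2r}}$. Then $\#E\le C\Delta$, and $w=P_Ew_0$ with $|w_0|\ge e^{-C\Delta}$ on $A_r$.*

*Proof.* The Green function $\mathsf g$ of $A_{4r}$ is at least $c$ on $\overline{A_{2r}}\times\overline{A_{2r}}$. At a point $x_0\in\mathbb T$ where $|w|$ is maximal,
$$-\Delta\le\log|w(x_0)|\le\Delta-\sum_{\zeta\in E}\mathsf g(x_0,\zeta).$$
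This bounds $\#E$. Near $\partial A_{4r}$ we have $|P_E|\ge e^{-C\Delta}$, so $|w_0|_{4r}\le e^{C\Delta}$ by the maximum principle. Also $|w_0(x_0)|\ge e^{-C\Delta}$. Apply Harnack's inequality to the positive harmonic function $C\Delta-\log|w_0|$ on $A_{2r}$. ∎

The next lemma is the main estimate. Modulo the range of $\mathcal M-\lambda$, one can divide by $w$ wherever its zeros lie.

**Lemma 3.3.** *Let $w$ have order $\Delta$ on $A_{4r}$, and let $|\lambda|\le1$. Every bounded holomorphic $F$ on $A_{4r}$ can be written as*
$$F=(\mathcal M-\lambda)Y+wZ,\qquad |Y|_r+|Z|_r\le e^{C\Delta}|F|_{4r},$$
*with $Y$ and $Z$ linear in $F$.*

*Proof.* We use the branches of $S$ to halve the number of zeros repeatedly.

*The halving step.* Let $E\subset\overline{A_s}$ have $m\ge1$ points, let $\delta>0$ satisfy $s+\delta\le3r$, and write $P=P_E$. We claim that there is $E_1\subset\overline{A_{s+\delta}}$, with $\#E_1\le m/2$, such that every bounded holomorphic $Z_1$ on $A_{4r}$ satisfies
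$$P_{E_1}Z_1=\mathcal M(PY)+PZ,\qquad |Y|_{4r}+|Z|_{4r}\le(C/\delta)^{Cm}|Z_1|_{4r},\tag{3.3}$$
with $Y,Z$ linear in $Z_1$.

Consider the rectangles $R=[t,t+2\pi]+i[-s',s']$, where $t\in[0,2\pi]$ and $s<s'<s+\delta$. The mean of $\log^+(1/|\cdot|)$ over any interval of length $\delta$ is at most $1+\log(2/\delta)$. Averaging over $t$ and $s'$, we find $R$ such that
$$\prod_{\zeta\in E\sqcup S(E)}\min\{1,\operatorname{dist}(\zeta,\partial R)\}\ge(\delta/C)^{Cm},\tag{3.4}$$
with distances taken in the cylinder.

Let $E^-$ be the multiset of the $qm$ preimages $\phi_j(\zeta)$, $\zeta\in E$, and let $\Omega=P_{E^-}$. The Jordan domains $R_j=\phi_j(\operatorname{int}R)$ are disjoint in the cylinder. Since $S$ is $\Gamma$-Lipschitz, (3.4) implies
$$|P|,\ |\Omega|\ge(\delta/C)^{Cm}\quad\text{on every }\partial R_j.\tag{3.5}$$

One of these domains, say $R_0$, contains at most $m/2$ points of $E$. Let $E_1$ consist of their images under $S$. Then
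$$G=\varsigma\,\frac{(P_{E_1}Z_1)\circ S}{P}$$
is holomorphic near $\overline{R_0}$. Define a polynomial in $e^{ix}$ by Hermite's formula,
$$Y(x)=\frac1{2\pi}\oint_{\partial R_0}\frac{\Omega(y)-\Omega(x)}{e^{iy}-e^{ix}}\,\frac{G(y)}{\Omega(y)}\,e^{iy}\,dy .$$
The divided difference is bounded by $C^m$, so (3.5) gives the bound on $Y$ in (3.3).

By Cauchy's formula, $Y-G\mathbf 1_{R_0}$ is $\Omega$ times a function holomorphic off $\partial R_0$. Thus, with multiplicities, $Y$ agrees with $G$ at the points of $E^-$ in $R_0$ and vanishes at the others. Each $\zeta\in E$ has exactly one preimage in $R_0$. It follows that $\mathcal M(PY)$ agrees with $P_{E_1}Z_1$ on $E$, again with multiplicities. Hence
$$Z=\frac{P_{E_1}Z_1-\mathcal M(PY)}{P}$$
is holomorphic on $A_{4r}$. Since $|P|\ge C^{-m}$ near $\partial A_{4r}$, the maximum principle bounds $Z$. This proves (3.3).

*Iteration.* Start from the multiset $E_0=E$ of Lemma 3.2 and $s=2r$. Use $\delta_j=2^{-j-1}r$ at step $j\ge0$. We obtain multisets $E_j\subset\overline{A_{3r}}$ with $\#E_j\le2^{-j}\#E$, and we stop at the first $J$ for which $E_J$ is empty. Then $F=P_{E_J}F$. Rewrite (3.3) as
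$$P_{E_{j+1}}Z_1=(\mathcal M-\lambda)(P_{E_j}Y)+P_{E_j}(Z+\lambda Y),$$
and apply it for $j=J-1,\dots,0$. This gives $F=(\mathcal M-\lambda)Y+P_EZ$, with total cost at most
$$\prod_{j<J}(C/\delta_j)^{C\#E_j}\le\exp\Big(C\,\#E\sum_{j\ge0}(j+1)2^{-j}\Big)\le e^{C\Delta}.$$
Finally, $P_EZ=w\,(Z/w_0)$ on $A_r$. ∎

### 3.3. Keeping the Perturbation Real

A complex $Z$ would produce a map that does not preserve the circle. For non-real $\lambda$, we must therefore solve a complex equation with a real unknown. We use periodic orbits along which $w$ is never very small.

**Lemma 3.4.** *Let $w$ have order $\Delta$ on $A_{4r_0}$. For every integer $n\ge C\Delta$ there is $x\in\mathbb T$ with $S^n(x)=x$ and $|w(S^j(x))|\ge e^{-C\Delta}$ for all $j$.*

*Proof.* See Appendix A. ∎

**Lemma 3.5.** *Let $w$ have order $\Delta$ on $A_{4r_0}$, let $F$ be bounded and holomorphic there, and let $|\lambda|\le1$. Suppose either that $\lambda,w,F$ are real, or that $|\operatorname{Im}\lambda|\ge e^{-\Delta}$. Then*
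$$F=(\mathcal M-\lambda)Y+wZ,\qquad |Y|_{r_1}+|Z|_{r_1}\le e^{C\Delta}|F|_{4r_0},$$
*where $Z$ is real and $Y,Z$ are $\mathbb R$-linear in $F$. In the first case $Y$ is real too.*

*Proof.* In the first case, apply Lemma 3.3 and replace $Y,Z$ by $(Y+Y^*)/2$ and $(Z+Z^*)/2$. In the second case put
$$W=\lambda\,(w\circ S)\,w^*-\bar\lambda\,w\,(w^*\circ S).$$

We show that $W$ has order $C\Delta$ on $A_{4r_1}$. The upper bound is immediate. For the lower bound, let $(y_j)$ be an orbit from Lemma 3.4, so that $|w(y_j)|\ge\mu:=e^{-C\Delta}$. The unimodular numbers $\theta_j=w(y_j)/\overline{w(y_j)}$ and $\xi=\lambda/\bar\lambda$ satisfy
$$|\xi\theta_{j+1}-\theta_j|=\frac{|W(y_j)|}{|\lambda|\,|w(y_j)|\,|w(y_{j+1})|}\le\eta:=\frac{|W|_0}{|\lambda|\mu^2}.$$
Going once around the orbit gives $|\xi^n-1|\le n\eta$. Use this for $n=\lceil C\Delta\rceil$ and for $n+1$. We obtain
$$\frac{2|\operatorname{Im}\lambda|}{|\lambda|}=|\xi-1|\le(2n+1)\eta ,$$
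and so $|W|_0\ge e^{-C\Delta}$.

Lemma 3.3 now gives $F=(\mathcal M-\lambda)Y_1+WG$ on $A_{r_1}$. Put
$$Z_0=\mathcal M(w^*G)-\bar\lambda\,(w^*\circ S)\,G .$$
Since $w\,\mathcal M(\cdot)=\mathcal M((w\circ S)\,\cdot)$, we have
$$wZ_0=WG+(\mathcal M-\lambda)\big[(w\circ S)w^*G\big],\qquad wZ_0^*=(\mathcal M-\lambda)\big[(w\circ S)wG^*\big].$$
Take $Z=Z_0+Z_0^*$ and $Y=Y_1-(w\circ S)(w^*G+wG^*)$. ∎

### 3.4. Backward Error Theorem

**Theorem 3.6.** *Let $S$ be a real-analytic circle map with $|S'|>1$. There is $C_0\ge1$ with the following property. Let $0<|\lambda|\le1$, and let $u\in H$ be a unit vector, real if $\lambda$ is real. Let $x_1,\dots,x_M\in\mathbb T$, where $M\ge0$, and put*
$$\epsilon=\|(\mathcal L-\lambda)u\|,\qquad \Delta=1+M+\log\frac1{\tau(\lambda)}.$$
*If $\epsilon\le e^{-3C_0\Delta}$, there are a real trigonometric polynomial $X$ of degree at most $C_0\Delta$ and a nonzero $\tilde u\in H$ such that $\tilde S=S+X$ is admissible and*
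$$\mathcal L_{\tilde S}\tilde u=\lambda\tilde u,\qquad \tilde S(x_i)=S(x_i)\ \text{ for all }i,\qquad \|X\|+\|\tilde u-u\|\le e^{C_0\Delta}\epsilon .$$

*Proof.* Let $\omega(x)=\prod_{i=1}^Me^{-a}\sin(x-x_i)$. Multiplication by $\omega$ is a contraction for $\|\cdot\|$, and $|\omega|_a\le1$.

Since $\|\mathcal Lu\|\ge|\lambda|/2$, (2.2) gives $\|u\|_{L^2}\ge e^{-C\Delta}$. Thus $u$ has order $C\Delta$ on $A_{4r_0}$. The mean of $\log|P_E|$ over $\mathbb T$ is nonnegative, so Lemma 3.2 shows that the mean of $\log|u|$ is at least $-C\Delta$. The mean of $\log|\omega|$ is $-M(a+\log2)$. Consequently $w=\omega u/S'$ has order $C\Delta$ on $A_{4r_0}$.

Let $f\in H$, real if $\lambda$ is real. Apply Lemma 3.5 to the primitive $F$ of $-f/\lambda$ that has mean zero. The resulting $Y$ and $Z$ satisfy
$$\mathcal L(\omega Zu)=\mathcal M(wZ)=(\mathcal M-\lambda)(wZ-\lambda Y)+\lambda F.$$
Differentiate, and put $h=(wZ-\lambda Y)'$. Then
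$$(\mathcal L-\lambda)h-(\mathcal L(\omega Zu))'=f,\qquad |h|_{r_1/2}+|Z|_{r_1/2}\le e^{C\Delta}\|f\|.$$
Proposition 3.1 applies with $k=1$, $r=r_1/2$ and $C\Delta$ in place of $\Delta$. Its perturbation is a multiple of $\omega$, so it vanishes at every $x_i$. ∎

**Interpretation.** With $M=0$, the theorem gives the upper bound on $\beta(\lambda)$ stated in the introduction. The lower bound follows from (2.3).

The exponential dependence on $M$ is necessary. Suppose $X$ vanishes at $M$ distinct nodes. The Green function argument of Lemma 3.2, on a tube of width between $\kappa b$ and $a$, gives $|X|_{\kappa b}\le Ce^{-cM}\|X\|$. For admissible $S+X$, (2.3) then yields
$$\operatorname{res}(z)\le Ce^{-cM}\|X\|\qquad\text{for all }z\in\sigma(S+X).\tag{3.6}$$

Some dependence on $\operatorname{Im}\lambda$ is necessary too. If $\lambda_0$ is a simple real resonance, then $\lambda_0+i\epsilon$ has residual at most $\epsilon$, but small real perturbations keep that resonance real. We do not determine the best power of $\tau(\lambda)$.

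### 3.5. Invariant Subspaces in Any Dimension

In higher dimensions zeros are not isolated, and the halving step is unavailable. We instead iterate $S$ until its fibres are dense enough to sample the approximate eigenfunctions.

**Theorem 3.7.** *Let $S$ be a real-analytic map of $\mathbb T^d$ with $\|dS^{-1}\|<1$. There is $p\ge1$ with the following property. Let $U\in H^k$ be a row of real orthonormal functions, let $\Lambda$ be a real invertible matrix, and put*
$$\epsilon=\|\mathcal LU-U\Lambda\|,\qquad \ell=2+\log^+\|\Lambda^{-1}\|.$$
*If $\epsilon\le e^{-3\ell^p}$, there are an admissible map $S+X$ and a row $\tilde U\in H^k$ with*
$$\mathcal L_{S+X}\tilde U=\tilde U\Lambda,\qquad \|X\|+\|\tilde U-U\|\le e^{\ell^p}\epsilon .$$
*In particular, all eigenvalues of $\Lambda$ are resonances of $S+X$, with at least the same multiplicities.*

*Proof.* Every $u\in U\mathbb C^k$ satisfies $\|\mathcal Lu\|\ge e^{-\ell}\|u\|$. By (2.2), $\|u\|\le e^{C\ell}\|u\|_{L^2}$, and so $|u|_{a/2}\le e^{C\ell}|u|_0$. The three-lines theorem and Cauchy's estimate give
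$$|u|_{a/\ell}\le C|u|_0,\qquad |\nabla u|_0\le C\ell\,|u|_0 .$$
Hence $|u|\ge|u|_0/2$ on some ball of radius $c/\ell$, and $|u|_0\le C\ell^{d/2}\|u\|_{L^2}$.

Each fibre $S^{-n}(x)$ is $C\kappa^n$-dense. For $n=\lceil C\log\ell\rceil$ it meets that ball, so on $\mathbb T^d$
$$\mathcal L^n(|u|^2)\ge\tfrac14\Gamma^{-dn}|u|_0^2\ge\ell^{-C}\|u\|_{L^2}^2 .$$

Choose a real matrix $Q$ such that $V=UQ$ is orthonormal in $L^2$. Then $\|Q\|\le e^{C\ell}$ and $|V|_{a/\ell}\le\ell^C$. The matrix function $G=\mathcal L^n(V^TV)$ satisfies $G\ge\ell^{-C}I$ on $\mathbb T^d$ and $|G|_{a/\ell}\le\ell^C$. By Cauchy's estimate, $G^{-1}$ exists and has operator norm at most $\ell^C$ on a tube of width $\ell^{-C}$.

Given a real $f\in H^k$, let $F$ be the $d\times k$ matrix of gradient fields with $\operatorname{div}F=-f\Lambda^{n-1}$. Since $\|\Lambda\|\le\|\mathcal L\|+1$, we have $\|F\|\le\ell^C\|f\|$. Define the real vector field
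$$Z=(dS^{n-1}\circ S)^{-1}\,\big((FQG^{-1})\circ S^n\big)\,V^T,$$
and put $g=\operatorname{div}\mathcal L(ZU)$. Integration by parts gives $\mathcal L\operatorname{div}Y=\operatorname{div}\mathcal L(dS\,Y)$ for any vector field $Y$. Therefore
$$\mathcal L^{n-1}g=\operatorname{div}\mathcal L^n\big((dS^{n-1}\circ S)ZU\big)=\operatorname{div}\big(FQG^{-1}GQ^{-1}\big)=-f\Lambda^{n-1}.$$
By (3.2), $h=-\mathcal J_{n-1}g$ and $Z$ solve (3.1) with $\omega=1$.

The map $S^n$ widens tubes by a factor of at most $\Gamma^n\le\ell^C$. Hence, for some $r=\ell^{-C}$,
$$|h|_r+|Z|_r\le e^{C\ell\log\ell}\|f\|.$$
Since $\mathcal L$ is Hilbert–Schmidt, $ke^{-2\ell}\le\|\mathcal LU\|^2\le C$, so $\|U\|=\sqrt k\le Ce^\ell$. Proposition 3.1 applies with $\Delta=C\ell^2$. The row $\tilde U$ has rank $k$ because $\|\tilde U-U\|<1$. ∎

## 4. Consequences for Computation

### 4.1. Backward Stability of EDMD

**Corollary 4.1.** *Let $L_N$ be as in Section 2.3. There is $\gamma>0$ such that the following hold for large $N$.*

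1. *If $d=1$, each eigenvalue $\lambda$ of $L_N$ with $\tau(\lambda)\ge e^{-\gamma N}$ is a resonance of an admissible map $S+X$ with $\|X\|\le e^{-\gamma N}$.*
2. *For any $d$, all eigenvalues of $L_N$ of modulus at least $\exp(-N^\gamma)$ are resonances of one admissible map $S+X$ with $\|X\|\le e^{-\gamma N}$.*

*Proof.* By (2.4), every eigenpair of $L_N$ has residual at most $e^{-cN}$. In particular, its eigenvalue lies in the unit disc for large $N$. Theorem 3.6 with $M=0$ gives the first statement.

For the second, put $t=N^\gamma$. Let $U$ be a real orthonormal basis of the spectral subspace of $L_N$ for $|z|\ge e^{-t}$, and write $L_NU=U\Lambda$. Its dimension $k$ is at most $Ct^d$, so
$$\|\Lambda^{-1}\|\le\frac{\|\Lambda\|^{k-1}}{|\det\Lambda|}\le e^{Ct^{d+1}},\qquad \|\mathcal LU-U\Lambda\|\le\sqrt k\,e^{-cN}.$$
Theorem 3.7 applies for small $\gamma$. ∎

### 4.2. What Snapshots Can Exclude

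From now on $d=1$. For nodes $\mathbf x=(x_1,\dots,x_M)$, call an admissible map *consistent* if it agrees with $S$ at these nodes. Define
$$\Sigma(\mathbf x)=\bigcup_{\tilde S\text{ consistent}}\sigma(\tilde S),\qquad \mathcal E_M=\inf_{\mathbf x\in\mathbb T^M}\ \sup_{z\in\Sigma(\mathbf x)}\operatorname{dist}(z,\sigma(S)).$$
Any spectral enclosure that uses only these snapshots and is valid for all admissible maps must contain $\Sigma(\mathbf x)$. The number $\mathcal E_M$ is the ambiguity left by the best placement of $M$ nodes. It is a version of the local radius of information [12]. We compare it with
$$\varrho(\epsilon)=\max_{z\in\sigma_\epsilon}\operatorname{dist}(z,\sigma(S)).$$

**Theorem 4.2.** *Let $S$ be a real-analytic circle map with $|S'|>1$. For all large $M$ and any $M$ distinct nodes,*
$$\{z\in\sigma_{e^{-CM}}:\tau(z)\ge e^{-M}\}\ \subset\ \Sigma(\mathbf x)\ \subset\ \sigma_{e^{-cM}}.$$
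*Moreover,*
$$\tfrac12\,\varrho(e^{-CM})\le\mathcal E_M\le\varrho(e^{-cM}).$$

*Proof.* The right-hand inclusion and inequality follow from (3.6).

Put $\nu=10C_0$, and let $0<\eta\le e^{-M}$. For any nodes, distinct or not,
$$\tau(z)\ge\eta\ \text{ and }\ \operatorname{res}(z)\le2\eta^\nu\quad\Longrightarrow\quad z\in\Sigma(\mathbf x).\tag{4.1}$$
Indeed, $|z|<1$ for large $M$. In Theorem 3.6 we have $\Delta\le3\log(1/\eta)$, and $2\eta^\nu<\eta^{9C_0}$. Taking $\eta=e^{-M}$ gives the left-hand inclusion.

Next suppose that $\operatorname{res}(z)\le\eta^{\nu^2}$. There are three cases.

- If $|\operatorname{Im}z|\ge\eta^\nu$, then $z\in\Sigma(\mathbf x)$, by (4.1) with $\eta^\nu$ in place of $\eta$.
- If $|\operatorname{Im}z|<\eta^\nu$ and $|\operatorname{Re}z|\ge\eta$, then $\operatorname{res}(\operatorname{Re}z)\le2\eta^\nu$, so $\operatorname{Re}z\in\Sigma(\mathbf x)$.
- Otherwise $|z|\le2\eta$, and $0\in\Sigma(\mathbf x)$.

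In each case $z$ is within $2\eta$ of $\Sigma(\mathbf x)$. Therefore
$$\mathcal E_M\ge\varrho(\eta^{\nu^2})-2\eta\qquad(0<\eta\le e^{-M}).\tag{4.2}$$

We now show that $\mathcal E_M\ge e^{-\nu M}$ for large $M$. If $\sigma(S)$ contains some $\lambda_0\ne0$, then (4.1) puts $\lambda_0+e^{-\nu M}$ in $\Sigma(\mathbf x)$. The claim follows because $\lambda_0$ is isolated.

If $\sigma(S)=\{0\}$, fix an integer $n\ge\nu^2$. We have $\mathcal L^n\ne0$ on $H$, since otherwise $g\circ S^n$ would be constant for every $g$. Cauchy's formula gives
$$\min_{|z|=3\eta}\operatorname{res}(z)\le\frac{(3\eta)^{n+1}}{\|\mathcal L^n\|}\le\eta^{\nu^2}$$
for small $\eta$. Thus $\varrho(\eta^{\nu^2})\ge3\eta$, and (4.2) with $\eta=e^{-M}$ proves the claim.

Finally, take $\eta=\frac12e^{-\nu M}$ in (4.2). Then $2\eta\le\mathcal E_M$, so $2\mathcal E_M\ge\varrho(\eta^{\nu^2})\ge\varrho(e^{-CM})$. ∎

### 4.3. Optimality of EDMD

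**Theorem 4.3.** *Let $S$ be a real-analytic circle map with $|S'|>1$, and let $M$ be large.*

1. *Consider a deterministic algorithm that evaluates the map at $M$ nodes, possibly chosen adaptively, and returns an approximate spectrum. Let $\mathbf x$ be the nodes it uses for $S$. The supremum of its Hausdorff error over the consistent maps is at least $\mathcal E_M/2$.*
2. *For $N\ge CM$, every eigenvalue of $L_N$ is within $2\mathcal E_M$ of $\sigma(S)$. The Hausdorff distance between $\sigma(S)$ and the spectrum of $L_N$ on $H$, which includes $0$, is at most $C\mathcal E_M\log(1/\mathcal E_M)$. For $N=\lceil CM\rceil$, this needs only $O(M)$ equispaced snapshots.*

*Proof.* The algorithm returns the same set for all consistent maps, including $S$. The first statement follows from the triangle inequality.

For the second, (2.4) and Theorem 4.2 give $\varrho(\|L_N-\mathcal L\|)\le2\mathcal E_M$. So for $0\le t\le1$, the spectrum of $\mathcal L+t(L_N-\mathcal L)$ lies in the closed $2\mathcal E_M$-neighbourhood of $\sigma(S)$. By continuity of Riesz projections, each component of this neighbourhood meets the spectrum of $L_N$.

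Theorem 4.2 also shows that $\mathcal E_M\to0$. At most $C\log(1/\mathcal E_M)$ resonances have modulus greater than $\mathcal E_M$. Hence each component has diameter at most $C\mathcal E_M\log(1/\mathcal E_M)$. ∎

**Interpretation.** Suppose that EDMD, with $N\ge CM$, returns an eigenvalue at distance $\delta$ from the true spectrum. Then, wherever $M$ snapshots are placed, there are consistent maps with resonances at distances approaching or exceeding $\delta/2$ from that spectrum. Up to a constant factor in the amount of data, pollution of this size reflects information that the snapshots do not contain. The constants depend on $S$ and $a$, and we have not tried to make them small.

### 4.4. The Doubling Map

The results apply to the expanding Blaschke products of [8]. The simplest member of both families studied there is $S(x)=2x$, for which $\sigma(S)=\{0\}$. For $u=\sum_{j=0}^nz^je^{i2^jx}$ we have
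$$(\mathcal L-z)u=-z^{n+1}e^{i2^nx},\qquad\text{so}\qquad \operatorname{res}(z)\le|z|^{n+1}e^{a2^n}.$$
Take $n=\lfloor\log_2M\rfloor$ with $M$ large. By Theorem 4.2, every $z$ with
$$|z|\le e^{-CM/\log M},\qquad \tau(z)\ge e^{-M}$$
is a resonance of a real-analytic expanding map that has the same $M$ snapshots as the doubling map. Thus $M$ distinct snapshots determine the transfer operator of an admissible map to accuracy $e^{-cM}$, while $\mathcal E_M\ge e^{-CM/\log M}$. No deterministic algorithm recovers the spectrum at an exponential rate uniformly over the admissible maps.

## Appendix A. Proof of Lemma 3.4

We use the Lovász local lemma [1, Lemma 5.1.1], in its familiar role of avoiding forbidden words. Consider finitely many events $B$, each determined by some of a collection of independent variables. Write $B'\sim B$ if two distinct events share a variable. If there are weights $p_B\in[0,1)$ with
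$$\mathbb P(B)\le p_B\prod_{B'\sim B}(1-p_{B'})\quad\text{for all }B,$$
then with positive probability none of the events occurs.

Let $t_1,\dots,t_m\in\mathbb T$ be the real parts of the zeros in Lemma 3.2. Then $m\le C\Delta$, and for $y\in\mathbb T$,
$$\log|w(y)|\ge-C\Delta-\sum_{i=1}^m\log^+\frac1{\operatorname{dist}(y,t_i)}.\tag{A.1}$$
If $m=0$, any fixed point of $S$ proves the lemma. Assume $m\ge1$.

The preimages of a fixed point of $S$ cut $\mathbb T$ into $q$ closed arcs, each of which maps onto $\mathbb T$. Words of length $l$ in $q$ letters then label closed arcs with disjoint interiors and length at least $2\pi\Gamma^{-l}$. Each infinite word determines a point, and the shift corresponds to $S$.

Call a word of length $l$ *bad* if more than $m2^{-l/4}$ of the $t_i$ lie within $\Gamma^{-l}$ of its arc. Each $t_i$ is that close to at most two such arcs. So there are at most $2^{1+l/4}$ bad words of length $l$.

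Let $l_0$ be a large absolute constant. Let $n\ge l_0$ satisfy $m2^{-n/4}<1$, which holds when $n\ge C\Delta$. Choose the $n$ letters of a cyclic word independently and uniformly. For each position and each bad word of length $l\in[l_0,n]$, consider the event that this word starts at that position.

Such an event has probability $q^{-l}\le2^{-l}$. It shares letters with at most $(l+l')2^{1+l'/4}$ events of length $l'$. Give it the weight $2^{-l/2}$. For large $l_0$,
$$\prod_{B'\sim B}(1-p_{B'})\ge\exp\Big(-4\sum_{l'\ge l_0}(l+l')2^{-l'/4}\Big)\ge2^{-l/2}.$$
The local lemma therefore gives a cyclic word for which none of the events occurs. Its periodic repetition determines a point $x$ with $S^n(x)=x$.

Let $y$ be any point on the orbit of $x$, and let $N_l$ count the $t_i$ within $\Gamma^{-l}$ of $y$. Then $N_l\le m2^{-l/4}$ for $l_0\le l\le n$, and $N_l=0$ for $l\ge n$. Hence
$$\sum_{i=1}^m\log^+\frac1{\operatorname{dist}(y,t_i)}\le\log\Gamma\sum_{l\ge0}N_l\le Cm .$$
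With (A.1), this gives $|w(y)|\ge e^{-C\Delta}$. ∎
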